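\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\sect}[1]{\par\bigskip\noindent{\large\bf #1}\par\smallskip}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}}

\begin{document}

\title{Validity of working sub-models in high-dimensional non-sparse
regression with smooth independent sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sub-model selected from a non-sparse linear regression leaves many
predictors in its error term. Methods for such sub-models often rely on the
linearity condition. Theorems of Hall--Li type justify it for one random
projection of dimension $o(\log p)$, where $p$ is the number of predictors.

We study designs that are linear mixtures of independent sources with finite
Fisher information, square-integrable Stein kernels and six moments. For
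every such design, sub-model and coefficient vector, we bound the dependence
between the least squares error and the retained predictors by the leverages
of the sources. The constants are free of all dimensions. For identically
distributed non-Gaussian sources with enough moments, Gaussian noise and
invertible mixing, the bound is exact up to constants in the worst case over
signals of bounded variance.

If the sources are randomly rotated, then with high probability all
sub-models with at most $q=o(p)$ predictors have nearly independent errors,
simultaneously and for all coefficient vectors. Under the conditions for
exactness and with a well-conditioned covariance, the largest squared
Hellinger distance from independence has order $q\log(ep/q)/p$, so the range
is sharp.

These statements concern the projection coefficient. For a fixed sub-model
whose predictors also have independent non-Gaussian variation of their own,
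we obtain a root-$n$ normal estimator of the original coefficients, under
random rotation, $n\log p=o(p)$, and moment and rank conditions.

\medskip
{\it Keywords.} Darmois--Skitovich theorem, leverage, linearity condition,
non-sparse model, re-modeling, variable selection.

\medskip
{\it AMS subject classification}: 62J05, 62E10, 62E17, 62F12.

\medskip
{\it Running head.} Validity of sub-models.
\end{abstract}

\newpage

\sect{1. Introduction}

Let $Y=\beta^\top X+\varepsilon$ be a full linear model whose dimension $p$
may greatly exceed the sample size $n$. No sparsity is imposed on $\beta$. A
selection method retains a sub-vector $Z$ of $q$ predictors, and the analysis
continues with a working model $Y=\theta^\top Z+\eta$. The error $\eta$ now
contains all the discarded predictors. Even when $\theta$ is the least squares
coefficient, the mean, variance and shape of $\eta$ may change with $Z$.

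Lin, Zhu and Gai (2011) pointed out that the working model need not inherit
the form of the full model. They proposed to rebuild it, after the Dantzig
selector of Cand\`es and Tao (2007), with instrumental variables and a
nonparametric adjustment. Their construction assumes that the discarded
predictors have a linear conditional mean given certain combinations of the
retained ones and a few auxiliary ones. They support this assumption by the
theorem of Hall and Li (1993). Three issues arise.

\begin{itemize}
\item That theorem concerns a projection drawn at random. A selector searches
among $\binom pq$ projections and may find an exceptional one. We therefore
need a statement about all sub-models at once.
\item Its multivariate version (Steinberger and Leeb 2018) requires
$q=o(\log p)$, whereas a selector may retain as many as $n$ predictors.
\item A statement about most projections does not tell us whether a given
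sub-model is valid, or how far from valid it is.
\end{itemize}

We resolve these issues for the design $X=\Gamma\xi$ of Bai and Saranadasa
(1996), when the independent sources $\xi_j$ satisfy smoothness and moment
conditions. The answer is expressed through the leverage of each source, that
is, the fraction of its variance that $Z$ explains linearly.

Theorem 3.1 bounds both the nonlinearity of $E(Y|Z)$ and the full dependence
between $\eta$ and $Z$ in terms of these leverages. The design is fixed, and
neither $p$ nor $q$ enters the constants. Theorem 3.2 gives a matching
worst-case lower bound for every sub-model, when the sources have a common
non-Gaussian law with enough moments, the noise is Gaussian and $\Gamma$ has
full column rank.

For randomly rotated sources, Theorem 3.3 then shows that all sub-models of
size $o(p)$ are asymptotically valid at once. Under the conditions of the
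lower bound and with a well-conditioned covariance, the worst departure from
independence has exact order $q\log(ep/q)/p$. Thus one sub-model is replaced
by all sub-models, two conditional moments by the whole conditional law, and
the range $o(\log p)$ by the sharp range $o(p)$.

A valid sub-model is a model for the projection coefficient, which usually
differs from the corresponding part of $\beta$. Lin, Zhu and Gai (2011) wanted
to estimate the latter at the root-$n$ rate. For Gaussian designs with unknown
covariance and $p/n$ tending to a constant above one, this cannot be done
uniformly over an $\ell_2$ ball of coefficients (Lu 2026). Our leverage bound
gives a way forward when the retained predictors have independent non-Gaussian
variation of their own. It determines the form of the nonparametric
adjustment, and this form supplies the instruments.

Section 2 defines validity and reviews earlier work. Section 3 contains the
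main theorems and their consequences for inference and prediction. Section 4
treats re-modeling for the original coefficients. All proofs are collected in
the Appendix.

\sect{2. A brief review for the linearity condition}

The full model is
$$Y=\beta^\top X+\varepsilon,\qquad X=\Gamma\xi.\eqno(2.1)$$
Here $\Gamma$ is a $p\times m$ matrix, and $\xi_1,\dots,\xi_m$ are independent
with mean zero and variance one. The noise $\varepsilon$ is independent of
$\xi$, with mean zero and finite variance. We write
$\Sigma=\Gamma\Gamma^\top$ and use $\|\cdot\|$ for the Euclidean norm.

For $S\subset\{1,\dots,p\}$ let $Z=X_S=\Gamma_S\xi$, and let $P$ be the
orthogonal projection of $\mathbb R^m$ onto the row space of $\Gamma_S$. Then
$Z$ and $P\xi$ determine each other. If $\theta_S^\top Z$ is the best linear
predictor of $Y$, the working sub-model is
$$Y=\theta_S^\top Z+\eta,\qquad \eta=u^\top\xi+\varepsilon,\qquad
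u=(I-P)\Gamma^\top\beta.\eqno(2.2)$$
Note that $Pu=0$ and $\|u\|^2\le\Var(\beta^\top X)$.

Let $H^2(F,G)=\int(\sqrt{dF}-\sqrt{dG})^2$ be the squared Hellinger distance,
and let $\mathcal L$ denote a law. We measure the failure of (2.2) by
$$L(S,\beta)=E\{E(\eta|Z)^2\},\qquad
D(S,\beta)=H^2\{\mathcal L(\eta,Z),\ \mathcal L(\eta)\otimes\mathcal L(Z)\}.$$
The first quantity is the gain of the best nonparametric predictor over the
best linear one. The linearity condition, that $E(X|Z)$ is linear, says that
$L(S,\beta)=0$ for all $\beta$. The second quantity vanishes exactly when the
error in (2.2) is independent of $Z$, and we then call the sub-model valid.
Put
$$D^*(S)=\sup\{D(S,\beta):\Var(\beta^\top X)\le1\}.$$

Building on Diaconis and Freedman (1984), Hall and Li (1993) obtained
approximate linearity for most one-dimensional projections. Leeb (2013) added
approximate constancy of the conditional variance. The work closest to ours is
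Steinberger and Leeb (2018), which gives explicit bounds for most projections
of dimension $q=o(\log p)$. Steinberger and Leeb (2019) and Leeb and
Steinberger (2023) derived consequences for prediction and for $F$-tests in a
given sub-model. We take from them the use of a random rotation to describe
most designs.

Their setting is broader than ours in some respects. They allow certain
dependent or non-smooth sources, and they control the Euclidean norm of the
whole vector of conditional means. We control the response uniformly over
$\beta$, with the supremum outside the expectation over $Z$. This is the
quantity that matters for (2.2), since $\beta$ does not vary with the
observation.

Exact independence is described by the Darmois--Skitovich theorem: two linear
forms in independent variables can be independent only if every variable
occurring in both is Gaussian (Kagan, Linnik and Rao 1973). Theorems 3.1 and
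3.2 form a quantitative, dimension-free counterpart for a fixed source law.

\sect{3. Validity of sub-models and inference}

We state the conditions in Subsection 3.1. Subsection 3.2 treats one sub-model
of a fixed design, and Subsection 3.3 treats all sub-models together.
Inference and prediction follow in Subsections 3.4 and 3.5.

\head{3.1 Conditions and leverage.} Let $J,K\ge1$ be constants.
\begin{itemize}
\item[(C1)] Each $\xi_j$ has an absolutely continuous density $f_j$, and its
score $s_j=-f_j'(\xi_j)/f_j(\xi_j)$ satisfies $Es_j^2\le J$.
\item[(C2)] Each $\xi_j$ has a Stein kernel $\tau_j=\tau_j(\xi_j)$, meaning
that $E\{\xi_j\phi(\xi_j)\}=E\{\tau_j\phi'(\xi_j)\}$ for bounded smooth $\phi$
with bounded derivative. Moreover $E\tau_j^2\le K$ and $E\xi_j^6\le K$.
\item[(C3)] The sources have a common law. For some integer $r\ge3$ it has
$2r$ finite moments, its cumulants of orders $3,\dots,r-1$ vanish, and its
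cumulant $\kappa_r$ of order $r$ does not.
\end{itemize}

Condition (C3) is used only for lower bounds. Every non-Gaussian law with all
moments satisfies it. After standardization, all three conditions hold for the
Laplace and logistic laws, non-normal finite normal mixtures, gamma laws with
shape above two, and $t$ laws with more than eight degrees of freedom.

Some smoothness is necessary. If the sources take finitely many values, one
generic linear combination determines all of them, and then $L=\|u\|^2$.
Condition (C1) also excludes the uniform and exponential laws, about which we
make no claim.

The leverage of the $j$th source is $\ell_j=P_{jj}$. Define
$$\lambda(b)=\sum_{j=1}^m\ell_jb_j^2,\qquad
\mu_S=\max\{\lambda(u):Pu=0,\ \|u\|\le1\}.$$
Taking $u$ proportional to $(I-P)e_j$, where $e_j$ is the $j$th coordinate
vector, gives the first inequality in
$$\max_j\ell_j(1-\ell_j)\le\mu_S\le\max_j\ell_j.\eqno(3.1)$$

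\head{3.2 One sub-model.} The first theorem requires nothing of $\Gamma$.

\head{Theorem 3.1} {\it Assume (C1) and (C2). There is a constant $C$,
depending only on $J$ and $K$, such that the following hold for all $p$, $m$,
$\Gamma$, $S$ and $\beta$.

(a) $L(S,\beta)\le 6JK\,\lambda(u)$.

(b) If $\varepsilon\sim N(0,\sigma^2)$ with $\sigma>0$, then
$$D(S,\beta)\le C\Big(1+\frac{\|u\|^2}{\sigma^2}\Big)^2\,
\frac{\lambda(u)}{\sigma^2}.$$

(c) For any law of $\varepsilon$, including $\varepsilon=0$, we have
$D(S,\beta)\le C\mu_S^{1/4}$.}

\medskip
The proof uses only the projection $P$. The theorem therefore also holds when
$Z$ is any collection of linear combinations of the predictors. The next
result shows that $\mu_S$ is the right quantity for every sub-model.

\head{Theorem 3.2} {\it Assume (C1)--(C3), that
$\varepsilon\sim N(0,\sigma^2)$ with $\sigma>0$, and that $\Gamma$ has rank
$m$. There are constants $c,C>0$, depending only on the source law and on
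$\sigma$, such that for every $S$,
$$c\,\mu_S\le D^*(S)\le C\,\mu_S.$$}

\head{Remark 3.1.} {\it Under these conditions, a sequence of sub-models of
arbitrary sizes satisfies $D^*(S)\to0$ if and only if $\mu_S\to0$. The
criterion does not involve the source law. Its proof does not pass through a
normal approximation of $Z$ or of $\eta$, and $\eta$ may be far from normal.}

\head{Remark 3.2.} {\it It is not enough that each leverage be close to zero
or one. If $Z$ consists of some of the sources themselves, then $\mu_S=0$. If
$Z$ consists of all contrasts $\xi_j-\bar\xi$, then every leverage is $1-1/m$,
and so is $\mu_S$.}

\head{3.3 All sub-models.} Now let $m=p$ and
$$\Gamma=\Sigma^{1/2}R,\eqno(3.2)$$
where $\Sigma$ is positive definite and $R$ is uniformly distributed on the
orthogonal group. The rotation is drawn once and shared by all observations.
The quantities $L$ and $D$ are computed with $R$ held fixed. For $1\le q\le p$
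put
$$\delta=\frac{q\log(ep/q)}{p}.$$

\head{Theorem 3.3} {\it Assume (3.2), (C1) and (C2).

(a) For every $\Sigma$, with probability at least $1-p^{-1}-pe^{-p/16}$, all
leverages of all sub-models with $|S|\le q$ are at most $24\delta$. On this
event, for all such $S$, all $\beta$ and any noise law,
$$L(S,\beta)\le144JK\,\delta\,\Var(\beta^\top X),\qquad
D(S,\beta)\le C\delta^{1/4},$$
where $C$ depends only on $J$ and $K$.

(b) Assume also (C3), that $\varepsilon\sim N(0,\sigma^2)$ with $\sigma>0$,
and that the condition number of $\Sigma$ is at most $\Lambda$. Then, with
probability tending to one as $p\to\infty$,
$$c\,\delta\le\max_{|S|\le q}D^*(S)\le C\,\delta.$$
Here $c,C>0$ depend only on the source law, $\sigma$ and $\Lambda$, which are
held fixed.

(c) If the sources have a common law with $E\xi_1^3\ne0$, then for every fixed
$S$ with $|S|=q\le p/2$,
$$E_R\sup\{L(S,\beta):\Var(\beta^\top X)\le1\}\ge c\,q/p,$$
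where $c>0$ depends only on that law.}

\head{Remark 3.3.} {\it We have $\delta\to0$ exactly when $q=o(p)$. Part (b)
shows that this range is sharp for independence. Part (c) shows that, for
skewed sources, it is sharp for the linearity condition itself.}

\head{Remark 3.4.} {\it Randomness is only one way to obtain small leverages.
Let $\phi_q>0$ be the smallest eigenvalue among the $q\times q$ principal
submatrices of $\Sigma$. Since
$\ell_j=\Gamma_{Sj}^\top\Sigma_{SS}^{-1}\Gamma_{Sj}$, every sub-model with
$|S|\le q$ has $\mu_S\le q\max_{i,j}\Gamma_{ij}^2/\phi_q$. For a normalized
Hadamard matrix $\Gamma$ this bound is $q/p$.}

\head{3.4 Inference.} Let $F$ be the law of $(Y,Z)$. Let $F_\circ$ be the law
of $(\theta_S^\top Z+\eta',Z)$, where $\eta'$ is a copy of $\eta$ independent
of $Z$. Thus $F_\circ$ is an exactly specified linear model with the same
coefficient, design law and error law. Write $\TV$ for the total variation
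distance.

\head{Corollary 3.4} {\it Under the conditions of Theorem 3.3(b), let $n$ and
$q$ depend on $p$. As $p\to\infty$,
$$\max_{|S|\le q}\ \sup_{\Var(\beta^\top X)\le1}
\TV(F^{\otimes n},F_\circ^{\otimes n})\longrightarrow0
\quad\mbox{in probability}$$
if and only if $nq\log(ep/q)=o(p)$.}

\medskip
In this range, every procedure for $\theta_S$ that is valid under independent
errors is asymptotically valid in the non-sparse model. Permutation tests and
rank tests are examples. The set $S$ may be chosen by any method on a separate
sample, and no selection consistency is required. The corollary does not
justify selecting and testing on the same observations.

\head{3.5 Prediction.} For prediction no sample splitting is needed. Below,
quantities with hats are arbitrary functions of the training data.
Expectations and probabilities refer to a new observation, with the training
data held fixed.

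\head{Corollary 3.5} {\it Assume (3.2), (C1) and (C2), and that the event in
Theorem 3.3(a) occurs. Let $\Var(\beta^\top X)\le1$, $|\hat S|\le q$ and
$Z=X_{\hat S}$.

(a) For any matrix $\hat A$ and $V=\hat AZ$,
$$\inf_aE(Y-a^\top V)^2-\inf_gE\{Y-g(V)\}^2\le144JK\delta,$$
where $g$ ranges over all measurable functions.

(b) Let $\varepsilon\sim N(0,\sigma^2)$ with $\sigma>0$, and let $\mathcal E$
be the event that $Y-\hat\theta^\top Z$ falls in an interval $\hat I$. Then,
with $C$ depending only on $J$, $K$ and $\sigma$,
$$E|\Pr(\mathcal E|Z)-\Pr(\mathcal E)|\le C\sqrt\delta
+\sigma^{-1}E|(\hat\theta-\theta_{\hat S})^\top Z|.$$}

Part (b) converts marginal coverage of a prediction interval into approximate
coverage conditional on the selected predictors.

Part (a) applies to the adjusted predictor of Lin, Zhu and Gai (2011) when its
index is the Dantzig estimate. The Dantzig constraint involves only the $n$
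fitted values, so the linear program has a solution with at most $n$ nonzero
coordinates. With such a solution and $d$ auxiliary predictors, the adjusted
predictor uses linear combinations of at most $n+d$ coordinates of $X$. If
$n+d=o(p)$, then for the designs considered here it improves by at most $o(1)$
on the best linear function of the same combinations.

\sect{4. Re-modeling for the original coefficients}

A nonlinear adjustment does matter when the predictors have variation of their
own. Fix $S$ with $|S|=q$, and replace the design in (2.1) by
$$X=v+\Gamma\xi.\eqno(4.1)$$
We assume that $v_S$, $v_{S^c}$, $\xi$ and $\varepsilon$ are independent, that
$v$ has mean zero and finite variance, and that $\Gamma_S$ has rank $q$. The
laws of $v_S$ and $v_{S^c}$ are otherwise arbitrary.

Write $Z=X_S$, $U=X_{S^c}$ and $Y=\theta^\top Z+\gamma^\top U+\varepsilon$, so
that $\theta=\beta_S$ is the original coefficient. Put
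$$b=\Gamma_{S^c}^\top\gamma,\qquad \nu=\Gamma_Sb=\Cov(Z,\gamma^\top U).$$
Leverages are still computed from $\Gamma_S$ alone. Let $s_Z=-\nabla\log f_Z$
be the score of $Z$, defined by $E\nabla h(Z)=E\{h(Z)s_Z(Z)\}$ for bounded
smooth $h$ with bounded gradient.

\head{Theorem 4.1} {\it Under (4.1), (C1) and (C2), the score exists and
$$E(Y|Z)=\theta^\top Z+\nu^\top s_Z(Z)+\rho(Z),\qquad
E\rho(Z)^2\le6JK\,\lambda(b).\eqno(4.2)$$}

For Gaussian sources $\rho=0$, and (4.2) is Tweedie's formula (see Efron
2011). In general, when $\lambda(b)$ is small, all the discarded predictors
affect the regression function through only $q$ unknown numbers. The shape of
the adjustment is determined by the law of $Z$.

This suggests instruments that are orthogonal to the score. Fix a bounded
smooth map $\psi:\mathbb R^q\to\mathbb R^q$ with bounded Jacobian $\dot\psi$.
From independent observations $(Y_i,Z_i)$, $i=1,\dots,n$, compute
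$$\hat B=\frac1n\sum_{i=1}^n\dot\psi(Z_i),\quad
\hat W_i=\psi(Z_i)-\hat BZ_i,\quad
\hat\theta=\Big(\sum_{i=1}^n\hat W_iZ_i^\top\Big)^{-1}\sum_{i=1}^n\hat W_iY_i.$$
Let $B=E\dot\psi(Z)$, $W=\psi(Z)-BZ$, $M=E(WZ^\top)$ and
$$\Phi=W(Y-\theta^\top Z)-\{\dot\psi(Z)-B\}\nu.$$

\head{Theorem 4.2} {\it Consider a sequence of models satisfying (4.1), (C1)
and (C2), with $q$, $J$ and $K$ fixed. Suppose that $\|Z\|$ and
$Y-\theta^\top Z$ have bounded sixth moments, that $M\to M_0$ with $M_0$
nonsingular, and that $\Cov(\Phi)\to V_0$. If $n\lambda(b)\to0$, then
$$\sqrt n(\hat\theta-\theta)\stackrel{D}{\longrightarrow}
N\{0,\ M_0^{-1}V_0(M_0^{-1})^\top\}.$$}

\head{Remark 4.1.} {\it Suppose that $\Gamma$ is randomly rotated as in (3.2)
and that $\Var(\gamma^\top U)$ is bounded. Then $\lambda(b)=O(p^{-1}\log p)$
with probability tending to one, so $n\log p=o(p)$ suffices. The estimator
uses neither sparsity nor any knowledge of the covariance of $X$.}

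\head{Remark 4.2.} {\it The rank condition is a real restriction. We have
$M=E[\psi(Z)\{Z-\Cov(Z)s_Z(Z)\}^\top]$, which vanishes when $Z$ is Gaussian.
Identification through non-normality goes back to Geary (1942) and
Reiers\o l (1950), and Lewbel (1997) constructed instruments from it. What is
added here is the bound on $\rho$, which permits non-Gaussian discarded
predictors in any number.}

\sect{Appendix: Proofs}

Combining scores with Stein kernels is an idea from entropic normal
approximation (Nourdin, Peccati and Swan 2014). Related projection arguments
appear in Johnson and Barron (2004). Interpolation by resampling coordinates
is in the spirit of Chatterjee (2008).

\head{A.1 Preliminaries.} A test function means a smooth function with compact
support. Under (C1) and (C2), integration by parts gives
$E\{s_j\phi(\xi_j)\}=E\phi'(\xi_j)$ for bounded smooth $\phi$ with bounded
derivative. In particular $Es_j=0$. Approximating $\phi(x)=x$ gives
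$E\xi_js_j=E\tau_j=1$. We write $s=(s_1,\dots,s_m)^\top$.

We use three standard properties of the Hellinger distance.
\begin{itemize}
\item[(H1)] By the Cauchy--Schwarz inequality,
$$\Big|\int g\,dF-\int g\,dG\Big|\le
H(F,G)\Big\{2\int g^2\,d(F+G)\Big\}^{1/2}.$$
\item[(H2)] $H^2$ is jointly convex, and it does not increase when the same,
possibly randomized, map is applied to both laws. If $V$ has independent
coordinates with Fisher informations $J_k$, then
$H^2\{\mathcal L(V),\mathcal L(V+a)\}\le\frac14\sum_kJ_ka_k^2$.
\item[(H3)] Let $F_t$ be a mixture of finitely many laws on a Euclidean space,
with weights that are polynomial in $t$ and positive on $(0,1)$. If
$|\frac d{dt}\int g\,dF_t|\le\omega(t)\|g\|_{L^2(F_t)}$ for all test functions
$g$ and all $0<t<1$, then $H(F_0,F_1)\le\frac12\int_0^1\omega(t)\,dt$.
\end{itemize}
To verify (H3), let $f_t$ be the density of $F_t$ with respect to the sum of
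the component laws. Test functions are dense in $L^2(F_t)$, so
$\int(\partial_tf_t)^2/f_t\le\omega(t)^2$. This says that
$\|\partial_t\sqrt{f_t}\|_2\le\omega(t)/2$, and we integrate over $t$.

Let $I_0=\{j:\ell_j\le1/2\}$, $I_1=\{j:\ell_j>1/2\}$ and $\pi_j=Pe_j$. For
$j\in I_0$ define the vector $a_j=(a_{jk})_{k\le m}$ by
$a_j=(\pi_j-\ell_je_j)/(1-\ell_j)$. Since $P^2=P$,
$$a_{jj}=0,\qquad Pa_j=\pi_j,\qquad
\|a_j\|^2=\frac{\ell_j}{1-\ell_j}\le2\ell_j.\eqno({\rm A}.1)$$
Thus the effect of moving $\xi_j$ on $P\xi$ can be reproduced by a small move
of the other sources. All the upper bounds rest on this observation.

\head{Lemma A.1} {\it Let the pairs $(A_j,A_j')$ be independent over $j$, with
zero means, $EA_j^2\le\alpha$ and $EA_j'^2\le\alpha'$. Then
$$E\Big(\sum_{j\ne k}c_{jk}A_jA_k'\Big)^2\le
2\alpha\alpha'\sum_{j\ne k}c_{jk}^2.$$}

{\it Proof.} The variables $c_{jk}A_jA_k'+c_{kj}A_kA_j'$ are orthogonal for
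different unordered pairs $\{j,k\}$. Each has second moment at most
$2\alpha\alpha'(c_{jk}^2+c_{kj}^2)$. \hfill$\Box$

\head{Lemma A.2} {\it Under (C1) and (C2), for every $b\in\mathbb R^m$,
$$E\big[E\{b^\top(\xi-s)|P\xi\}^2\big]\le6JK\lambda(b).$$}

{\it Proof.} Put $\lambda_i=\sum_{j\in I_i}\ell_jb_j^2$ for $i=0,1$. Since
$E(\xi_j-s_j)^2=Es_j^2-1\le J$, the sum $\sum_{j\in I_1}b_j(\xi_j-s_j)$ has
second moment at most $2J\lambda_1$.

Let $h$ be a test function evaluated at $P\xi$, and let $\partial_a$ denote
the derivative in direction $a$. For $j\in I_0$,
$$E\{(\xi_j-s_j)h\}=E\{(\tau_j-1)\partial_{\pi_j}h\}
=E\{(\tau_j-1)(a_j^\top s)h\}.$$
The first equality integrates by parts in $\xi_j$. The second uses (A.1) and
integrates by parts in the other sources, on which $\tau_j$ does not depend.
By Lemma A.1 and (A.1), the variable
$\sum_{j\in I_0}b_j(\tau_j-1)a_j^\top s$ has second moment at most
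$4JK\lambda_0$. Hence
$$|E\{b^\top(\xi-s)h\}|\le
\big(\sqrt{2J\lambda_1}+\sqrt{4JK\lambda_0}\big)(Eh^2)^{1/2}
\le\{6JK\lambda(b)\,Eh^2\}^{1/2}.$$
Test functions are dense in $L^2\{\mathcal L(P\xi)\}$, so the lemma follows.
\hfill$\Box$

\head{A.2 Proof of Theorem 3.1.} For a test function $h$ we have
$E\{(u^\top s)h(P\xi)\}=E\,\partial_{Pu}h=0$. Hence $E(u^\top s|P\xi)=0$, and
(a) follows from Lemma A.2.

Parts (b) and (c) are trivial when $u=0$. Otherwise we rescale $\eta$ so that
$\|u\|=1$, and write $\lambda=\lambda(u)$. Throughout this proof $C$ depends
only on $J$ and $K$. For (b) it suffices to show that
$$D^{1/2}\le C(\sigma^{-1}+\sigma^{-3})\sqrt\lambda.\eqno({\rm A}.2)$$

{\it Step 1. Removing the sources of high leverage.} Let $w$ agree with $u$ on
$I_0$ and vanish on $I_1$. Since $Pu=0$,
$$\|w\|\le1,\qquad\|Pw\|\le\|u-w\|\le\sqrt{2\lambda}.$$
Condition on the sources and apply (H2) to $\varepsilon$. This shows that
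replacing $u$ by $w$ moves each of the two laws in $D$ by at most
$\|u-w\|/(2\sigma)$ in Hellinger distance. So it is enough to prove (A.2) for
the error $w^\top\xi+\varepsilon$.

{\it Step 2. Interpolation.} Let $\xi'$ be an independent copy of $\xi$. Let
$B_1,\dots,B_m$ be Bernoulli variables with mean $t$, independent of each
other and of everything else. Put
$$\zeta_j=B_j\xi_j+(1-B_j)\xi_j',\qquad \eta_t=w^\top\zeta+\varepsilon,\qquad
F_t=\mathcal L(\eta_t,P\xi).$$
Then $F_1$ is the joint law and $F_0$ is the product of its marginals.

Fix $0<t<1$ and a test function $g(y,z)$. Unless other arguments are shown,
$g$ and its derivatives are evaluated at $(\eta_t,P\xi)$. We write
$\partial_y$ for the derivative in the first argument, and directional
derivatives act on the second. Let $\|g\|_t^2=Eg^2$. Then
$$\frac d{dt}Eg=\sum_{j\in I_0}T_j,\qquad T_j=E(g|B_j=1)-E(g|B_j=0).$$

Write $\varepsilon=\varepsilon_1+\varepsilon_2$ with independent
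$N(0,\varsigma^2)$ terms, where $\varsigma^2=\sigma^2/2$. Let $\varphi_a$ be
the $N(a,\varsigma^2)$ density and $\dot\varphi_a$ its derivative with respect
to $a$. For $j\in I_0$ put
$$A_j=\sum_{k\ne j}w_k\zeta_k+\varepsilon_1,\qquad
V_j=\sum_{k\ne j}\pi_k\xi_k,$$
$$G_j(y,x)=Eg(A_j+y,V_j+x\pi_j),\qquad
\tilde G_j(y,x)=Eg^2(A_j+y,V_j+x\pi_j).$$
Let $x,x',x''$ be independent copies of $\xi_j$. Integrating out
$\varepsilon_2$ and symmetrizing gives
$$T_j=\frac12E\int(\varphi_{w_jx}-\varphi_{w_jx'})(y)\,
\{G_j(y,x)-G_j(y,x')\}\,dy.$$
Define the function $\Delta_j$ by
$$\varphi_{w_jx}-\varphi_{w_jx'}=w_j(x-x')\dot\varphi_{w_jx''}+\Delta_j.$$
Let $T_j=T_j'+T_j''$ be the corresponding decomposition.

{\it Step 3. The linear terms.} Since $Ex'=0$ and $\eta_t$ does not involve
$\xi_j$ when $B_j=0$, condition (C2) gives
$$T_j'=w_jE(\xi_j\partial_yg\,|\,B_j=0)
=w_jE(\tau_j\partial_y\partial_{\pi_j}g\,|\,B_j=0).$$
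Put $N_j=\tau_j(1-B_j)/(1-t)-1$. These variables are independent, with
$EN_j=0$ and $EN_j^2\le K/(1-t)$. Since $\sum_jw_j\pi_j=Pw$,
$$\sum_{j\in I_0}T_j'=E(\partial_y\partial_{Pw}g)
+\sum_{j\in I_0}w_jE(N_j\partial_y\partial_{\pi_j}g).\eqno({\rm A}.3)$$

Let $a\in\mathbb R^m$. As a function of $\xi$, the variable $\partial_yg$ has
derivative
$$\partial_y\partial_{Pa}g+\Big(\sum_k(a)_kB_kw_k\Big)\partial_y^2g$$
in direction $a$, where $(a)_k$ is the $k$th coordinate of $a$. Let $N$ be a
square-integrable function of the $B_k$ and of those $\xi_k$ with $(a)_k=0$.
Integrating by parts in $\xi$ and then in $\varepsilon$, we obtain
$$E(N\partial_y\partial_{Pa}g)=E\Big[gN\Big\{(a^\top s)\frac{\varepsilon}{\sigma^2}
-\Big(\sum_k(a)_kB_kw_k\Big)\frac{\varepsilon^2-\sigma^2}{\sigma^4}\Big\}\Big].
\eqno({\rm A}.4)$$

Take $a=Pw$ and $N=1$. The first term of (A.3) is then at most
$C(\sigma^{-1}+\sigma^{-2})\sqrt\lambda\,\|g\|_t$ in absolute value.

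Next take $a=a_j$ and $N=N_j$, which (A.1) permits. The second term of (A.3)
becomes
$$E\Big[g\Big\{W_1\frac{\varepsilon}{\sigma^2}
-W_2\frac{\varepsilon^2-\sigma^2}{\sigma^4}\Big\}\Big],$$
where
$$W_1=\sum_{j\in I_0}\sum_{k\ne j}w_ja_{jk}N_js_k,\qquad
W_2=\sum_{j\in I_0}\sum_{k\ne j}w_ja_{jk}w_kN_jB_k.$$
Lemma A.1 gives $EW_1^2\le4JK\lambda/(1-t)$. In $W_2$ write $B_k=t+(B_k-t)$.
The first part is $t\sum_{j\in I_0}w_j(a_j^\top w)N_j$, whose second moment is
at most $2K\lambda/(1-t)$. By Lemma A.1, the second part has second moment at
most $K\lambda/(1-t)$. As $\varepsilon$ is independent of $(W_1,W_2)$,
$$\Big|\sum_{j\in I_0}T_j'\Big|\le
C(\sigma^{-1}+\sigma^{-2})\sqrt{\frac{\lambda}{1-t}}\;\|g\|_t.\eqno({\rm A}.5)$$

{\it Step 4. The remainders.} We first show that, for real $a,a'$ and
$z=(a-a')/\varsigma$,
$$\int\frac{\{\varphi_a-\varphi_{a'}-(a-a')\dot\varphi_{a'}\}^2}
{\varphi_a+\varphi_{a'}}\le6z^4.\eqno({\rm A}.6)$$
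If $|z|\le1$, replace the denominator by $\varphi_{a'}$. The integral then
equals $e^{z^2}-1-z^2\le z^4$. If $|z|>1$, the integral is at most $4+2z^2$,
because $\int(\varphi_a-\varphi_{a'})^2/(\varphi_a+\varphi_{a'})\le2$ and
$\int\dot\varphi_{a'}^2/\varphi_{a'}=\varsigma^{-2}$. This proves (A.6).

Put $\bar\varphi=\varphi_{w_jx}+\varphi_{w_jx'}+\varphi_{w_jx''}$. Applying
(A.6) twice with $a'=w_jx''$ gives
$$\int\Delta_j^2/\bar\varphi\le
12\varsigma^{-4}w_j^4\{(x-x'')^4+(x'-x'')^4\}.\eqno({\rm A}.7)$$

Now fix $x$ and $x'$, and condition on $\xi'$ and the $B_k$. Shift $\xi$ by
$(x-x')a_j$, and shift $\varepsilon_1$ by $-(x-x')\sum_ka_{jk}B_kw_k$. This
leaves $A_j$ unchanged and moves $V_j$ by $(x-x')\pi_j$. By (H2) and (A.1),
the laws of $(A_j,V_j+x\pi_j)$ and $(A_j,V_j+x'\pi_j)$ are at squared
Hellinger distance at most $\frac12(x-x')^2\ell_j(J+\varsigma^{-2})$. Hence, by
(H1),
$$\{G_j(y,x)-G_j(y,x')\}^2\le(x-x')^2\ell_j(J+\varsigma^{-2})
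\{\tilde G_j(y,x)+\tilde G_j(y,x')\}.\eqno({\rm A}.8)$$

The product $\bar\varphi(y)\{\tilde G_j(y,x)+\tilde G_j(y,x')\}$ has six
terms. Two of them use the same copy of $\xi_j$ in both factors, and four use
independent copies. Its expected integral over $y$ is therefore
$$2E(g^2|B_j=1)+4E(g^2|B_j=0)\le\frac{4\|g\|_t^2}{t(1-t)}.\eqno({\rm A}.9)$$

Apply the Cauchy--Schwarz inequality to $T_j''$ with weight $\bar\varphi$. By
(A.7)--(A.9) and $E\xi_j^6\le K$,
$$|T_j''|\le C(\sigma^{-2}+\sigma^{-3})\,w_j^2\sqrt{\ell_j}\;
\frac{\|g\|_t}{\sqrt{t(1-t)}}.$$
Moreover $\sum_jw_j^2\sqrt{\ell_j}\le\|w\|\sqrt{\lambda(w)}\le\sqrt\lambda$.
Together with (A.5), this yields
$$\Big|\frac d{dt}Eg\Big|\le C(\sigma^{-1}+\sigma^{-3})
\sqrt{\frac{\lambda}{t(1-t)}}\;\|g\|_t.$$
The function $\{t(1-t)\}^{-1/2}$ is integrable on $(0,1)$. Thus (H3) proves
(A.2), and with it (b).

{\it Step 5. Arbitrary noise.} Adding independent noise is a randomized map
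applied to both laws. So it suffices to prove (c) for $\varepsilon=0$.

Add an independent $N(0,\sigma^2)$ variable $\epsilon$ to $u^\top\xi$, where
now $0<\sigma\le1$ is ours to choose. This has the same effect on
$(u^\top\xi,P\xi)$ as shifting $\xi$ by $\epsilon u$. By (H2), it moves each
of the two laws in $D$ by at most $\sigma\sqrt J/2$. Hence (A.2) gives
$$D^{1/2}\le\sigma\sqrt J+C\sigma^{-3}\sqrt\lambda.$$
Take $\sigma=\lambda^{1/8}$, or let $\sigma\to0$ if $\lambda=0$. Since
$\lambda\le\mu_S$, this proves (c). \hfill$\Box$

\head{A.3 Proof of Theorem 3.2.} The upper bound follows from Theorem 3.1(b).
For the lower bound write $H_*=D^*(S)^{1/2}$. Constants now depend only on the
source law and $\sigma$. Since $\Gamma$ has rank $m$, every unit vector $u$
with $Pu=0$ equals $\Gamma^\top\beta$ for some $\beta$, and then
$\Var(\beta^\top X)=1$. All such $u$ are therefore available in the supremum.

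Let $Pa=a$, so that $a^\top u=0$. Every mixed cumulant of $a^\top\xi$ and
$\eta$ of order less than $r$ vanishes. The moment--cumulant formula gives
$$\Cov\{(a^\top\xi)^i,\eta^{r-i}\}=\kappa_r\sum_k(a)_k^{\,i}u_k^{r-i},
\qquad1\le i\le r-1.\eqno({\rm A}.10)$$
By Rosenthal's inequality, $E|b^\top\xi|^{2r}\le C$ whenever $\|b\|\le1$.

{\it Step 1. One source.} Suppose $0<\ell_j<1$. Put $\alpha=\sqrt{\ell_j}$ and
$\alpha'=\sqrt{1-\ell_j}$. Write $e_j=\alpha a+\alpha'u$, where $a$ and $u$
are unit vectors with $Pa=a$ and $Pu=0$. Apply (H1) to
$g=(a^\top\xi)^i\eta^{r-i}$. By (A.10),
$$\Big|\sum_k(a)_k^{\,i}u_k^{r-i}\Big|\le CH_*,\qquad1\le i\le r-1.$$
Expanding the sum of the $r$th powers of the coordinates of $e_j$, we get
$$1=\sum_k\{\alpha(a)_k+\alpha'u_k\}^r\le\alpha^r+\alpha'^r+C\alpha\alpha'H_*.$$
On the other hand, $1-\alpha\ge\alpha'^2/2$ and $1-\alpha'\ge\alpha^2/2$, so
$$1-\alpha^r-\alpha'^r\ge\alpha^2(1-\alpha)+\alpha'^2(1-\alpha')
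\ge\alpha^2\alpha'^2.$$
Thus $\alpha\alpha'\le CH_*$. With $\mu_0=\max_j\ell_j(1-\ell_j)$, we have
shown that
$$\sqrt{\mu_0}\le CH_*.\eqno({\rm A}.11)$$

{\it Step 2. The sources of high leverage.} Let $u$ be any unit vector with
$Pu=0$, and put $\omega=(\sum_{j\in I_1}u_j^2)^{1/2}$. Since $\ell_j\le2\mu_0$
on $I_0$,
$$\lambda(u)\le2\mu_0+\omega^2.$$
It remains to prove $\omega\le CH_*$, and we may assume $\omega>0$. Consider
the following function of $P\xi$:
$$h=\sum_{j\in I_1}u_j\{(\pi_j^\top\xi)^{r-1}-E(\pi_j^\top\xi)^{r-1}\}.$$
By (A.10), $E(\eta h)=\kappa_r\sum_{j\in I_1}\sum_ku_jP_{jk}^{r-1}u_k$. The
off-diagonal part of the symmetric matrix with entries $P_{jk}^{r-1}$ has
absolute row sums at most $\sum_{k\ne j}P_{jk}^2=\ell_j(1-\ell_j)$. Its
operator norm is therefore at most $\mu_0$, and
$$|E(\eta h)|\ge|\kappa_r|(2^{1-r}\omega^2-\mu_0\omega).\eqno({\rm A}.12)$$

Every polynomial $\phi$ of degree at most $r$ satisfies
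$$\Var\,\phi(\xi)\le CE\|\nabla\phi(\xi)\|^2.\eqno({\rm A}.13)$$
Indeed, in one variable both sides are positive definite quadratic forms on
the finite-dimensional space of such polynomials modulo constants. The general
case follows from the Efron--Stein inequality,
$\Var\,\phi\le\sum_kE\,\Var(\phi\,|\,\xi_l,\ l\ne k)$.

Because $P$ is a contraction,
$$\|\nabla h\|^2\le r^2\sum_{j\in I_1}u_j^2(\pi_j^\top\xi)^{2r-4}.$$
Hence (A.13) gives $Eh^2\le C\omega^2$. The polynomial $(u^\top\xi)h$ has
squared mean at most $Eh^2$, and its gradient has norm at most
$|h|+|u^\top\xi|\,\|\nabla h\|$. A second use of (A.13) gives
$E\{(u^\top\xi)^2h^2\}\le C\omega^2$.

So $\eta h$ has second moment at most $C\omega^2$ under both the joint law and
the product law. Its mean under the product law is zero. By (H1),
$|E(\eta h)|\le C\omega H_*$. With (A.12) and (A.11) this gives
$\omega\le C(\mu_0+H_*)\le CH_*$. Therefore $\mu_S\le CH_*^2$. \hfill$\Box$

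\head{A.4 Proof of Theorem 3.3.} Let $\Pi_S$ be the orthogonal projection onto
the span of $\{\Sigma^{1/2}e_i:i\in S\}$. Then $P=R^\top\Pi_SR$. For a fixed
$j$, the leverages $\ell_j=\|\Pi_SRe_j\|^2$ have, jointly in $S$, the law of
$\|\Pi_SG\|^2/\|G\|^2$ with $G\sim N(0,I_p)$. Put $N=q\log(ep/q)$. Then $N$
increases with $q$, and
$$q\le N\le p,\qquad p\le e^N,\qquad\binom pq\le e^N.$$

(a) Leverages increase with $S$, so it suffices to consider $|S|=q$. Gaussian
concentration and the chi-squared lower tail give
$$\Pr(\|\Pi_SG\|>\sqrt q+\sqrt{6N})\le e^{-3N},\qquad
\Pr(\|G\|^2<p/2)\le e^{-p/16}.$$
Take a union over $S$ and $j$ in the first bound and over $j$ in the second.
Outside an event of probability at most $p^{-1}+pe^{-p/16}$, all leverages are
at most $2(1+\sqrt6)^2N/p\le24\delta$. Now apply Theorem 3.1 and (3.1).

(b) The upper bound follows from (a), (3.1) and Theorem 3.2. For the lower
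bound, note that rescaling $\Sigma$ does not change the leverages. So we may
suppose that its eigenvalues lie in $[1,\Lambda]$. Then
$\|\Pi_SG\|^2\ge\|(\Sigma^{1/2}G)_S\|^2/\Lambda$.

Consider the norm $\|x\|_{(q)}=\max_{|S|=q}\|x_S\|$. The vector
$\Sigma^{1/2}G$ has the law of $G$ plus an independent centered vector. Hence
$$E\|\Sigma^{1/2}G\|_{(q)}\ge E\|G\|_{(q)}\ge c\sqrt N.$$
For the last inequality, form $q$ disjoint blocks of $\lfloor p/q\rfloor$
coordinates and select the largest absolute value in each. Every selected value
has mean at least $c\{\log(ep/q)\}^{1/2}$.

The map $G\mapsto\|\Sigma^{1/2}G\|_{(q)}$ is $\sqrt\Lambda$-Lipschitz. So it
exceeds $c\sqrt N/2$ with probability at least $1-e^{-c^2N/(8\Lambda)}$, which
tends to one. Also $\|G\|^2\le2p$ with probability tending to one. On these
events some $S$ with $|S|=q$ has $\ell_1\ge c'\delta$.

If $\delta\le1/48$, part (a) gives $\ell_1\le1/2$ with probability tending to
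one. Then $\mu_S\ge c'\delta/2$ by (3.1), and Theorem 3.2 applies. If
$\delta>1/48$, apply this argument to the largest $q_0<q$ whose value
$\delta_0$ is at most $1/48$. Such a $q_0$ exists for large $p$. Raising $q$ by
one at most doubles $N$, so $\delta_0\ge1/96\ge\delta/96$. This proves (b).

(c) Let $\ell=(\ell_1,\dots,\ell_p)^\top$ and $h=\|P\xi\|^2-q$. Direct
calculation gives $E(\eta h)=(E\xi_1^3)\,u^\top\ell$ and
$Eh^2\le(2+E\xi_1^4)q$. Since $L\ge\{E(\eta h)\}^2/Eh^2$, the supremum of $L$
is at least $c\|(I-P)\ell\|^2/q$.

Changing the sign of the $j$th column of $R$ preserves its law. It leaves
$\ell$ unchanged and reverses the sign of $P_{jk}$ for $k\ne j$. Hence
$E_R(\ell_j\ell_kP_{jk})=0$ for $j\ne k$. Each $\ell_j$ has the beta law with
parameters $q/2$ and $(p-q)/2$. Therefore
$$E_R\|(I-P)\ell\|^2=\sum_jE_R\{\ell_j^2(1-\ell_j)\}
=\frac{q(q+2)(p-q)}{(p+2)(p+4)}\ge\frac{q^2}{12p},$$
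which proves (c). \hfill$\Box$

\head{A.5 Proofs of Corollaries 3.4 and 3.5.} The map $(\eta,Z)\mapsto(Y,Z)$
is one-to-one, so $H^2(F,F_\circ)=D$. The squared Hellinger distance between
the $n$-fold products is $2-2(1-D/2)^n$. Since $H^2/2\le\TV\le H$,
$$1-e^{-nD/2}\le\TV(F^{\otimes n},F_\circ^{\otimes n})\le\sqrt{nD}.$$
Corollary 3.4 now follows from Theorem 3.3(b).

For Corollary 3.5(a), the row space of $\hat A\Gamma_{\hat S}$ lies in that of
$\Gamma_{\hat S}$. Its leverages are therefore at most $24\delta$, and Theorem
3.1(a) applies to $V$.

For Corollary 3.5(b), Theorem 3.1(b) gives
$$E|\Pr(\eta\in\hat I|Z)-\Pr(\eta\in\hat I)|\le\sqrt D\le C\sqrt\delta.$$
Given the sources, shifting the normal noise by
$(\hat\theta-\theta_{\hat S})^\top Z$ changes any probability by at most
$|(\hat\theta-\theta_{\hat S})^\top Z|/(2\sigma)$. Apply this to both
probabilities in the display. \hfill$\Box$

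\head{A.6 Proofs of Theorems 4.1 and 4.2.} For any $a\in\mathbb R^m$,
integration by parts in $\xi$ gives
$$E\{(a^\top s)h(Z)\}=(\Gamma_Sa)^\top E\nabla h(Z).$$
Since $\Gamma_S$ has rank $q$, the score exists and is square integrable, and
$E(b^\top s|Z)=\nu^\top s_Z(Z)$. The variable
$\gamma^\top v_{S^c}+\varepsilon$ is centered and independent of $Z$. Hence
the identity in (4.2) holds with
$$\rho(Z)=E\{b^\top(\xi-s)|Z\}.$$
The vector $Z$ is a function of $(P\xi,v_S)$, and $v_S$ is independent of
$\xi$. Jensen's inequality and Lemma A.2 give the bound on $E\rho(Z)^2$. This
proves Theorem 4.1.

Put $\epsilon=Y-\theta^\top Z$. Then $E(Z\epsilon)=\nu$, and (4.2) gives
$E\{\psi(Z)\epsilon\}=B\nu+E\{\psi(Z)\rho(Z)\}$. Consequently
$$E\Phi=E(W\epsilon)=E\{\psi(Z)\rho(Z)\}=O\{\lambda(b)^{1/2}\}=o(n^{-1/2}).$$
By Chebyshev's inequality and the moment conditions,
$$\hat B-B=O_p(n^{-1/2}),\quad
\frac1n\sum_iZ_i\epsilon_i=\nu+o_p(1),\quad
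\frac1n\sum_i\hat W_iZ_i^\top=M_0+o_p(1).$$
Since $\hat W_i=W_i-(\hat B-B)Z_i$, it follows that
$$\sqrt n(\hat\theta-\theta)=\{M_0+o_p(1)\}^{-1}
\Big\{n^{-1/2}\sum_i(\Phi_i-E\Phi)+o_p(1)\Big\}.$$
The third moments of $\|\Phi\|$ are bounded. Lyapunov's central limit theorem
completes the proof. \hfill$\Box$

\sect{References}

\begin{description}
\item Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an
example of a two sample problem. {\it Statist. Sinica}, {\bf 6}, 311-329.

\item Cand\`es, E. and Tao, T. (2007). The Dantzig selector: statistical
estimation when $p$ is much larger than $n$. {\it Ann. Statist.}, {\bf 35},
2313-2351.

\item Chatterjee, S. (2008). A new method of normal approximation. {\it Ann.
Probab.}, {\bf 36}, 1584-1610.

\item Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical
projection pursuit. {\it Ann. Statist.}, {\bf 12}, 793-815.

\item Efron, B. (2011). Tweedie's formula and selection bias. {\it J. Amer.
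Statist. Assoc.}, {\bf 106}, 1602-1614.

\item Geary, R. C. (1942). Inherent relations between random variables.
{\it Proc. Roy. Irish Acad.} A, {\bf 47}, 63-76.

\item Hall, P. and Li, K. C. (1993). On almost linearity of low dimensional
projections from high dimensional data. {\it Ann. Statist.}, {\bf 21},
867-889.

\item Johnson, O. and Barron, A. (2004). Fisher information inequalities and
the central limit theorem. {\it Probab. Theory Related Fields}, {\bf 129},
391-409.

\item Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973).
{\it Characterization Problems in Mathematical Statistics.} Wiley.

\item Leeb, H. (2013). On the conditional distributions of low-dimensional
projections from high-dimensional data. {\it Ann. Statist.}, {\bf 41},
464-483.

\item Leeb, H. and Steinberger, L. (2023). Statistical inference with
$F$-statistics when fitting simple models to high-dimensional data.
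{\it Econometric Theory}, {\bf 39}, 1249-1272.

\item Lewbel, A. (1997). Constructing instruments for regressions with
measurement error when no additional data are available, with an application
to patents and R\&D. {\it Econometrica}, {\bf 65}, 1201-1213.

\item Lin, L., Zhu, L. and Gai, Y. (2011). Estimation and inference for
high-dimensional non-sparse models. arXiv preprint.

\item Lu, J. (2026). Optimal linear functional estimation for proportionally
high-dimensional linear models. arXiv:2610.06875.

\item Nourdin, I., Peccati, G. and Swan, Y. (2014). Entropy and the fourth
moment phenomenon. {\it J. Funct. Anal.}, {\bf 266}, 3170-3207.

\item Reiers\o l, O. (1950). Identifiability of a linear relation between
variables which are subject to error. {\it Econometrica}, {\bf 18}, 375-389.

\item Steinberger, L. and Leeb, H. (2018). On conditional moments of
high-dimensional random vectors given lower-dimensional projections.
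{\it Bernoulli}, {\bf 24}, 565-591.

\item Steinberger, L. and Leeb, H. (2019). Prediction when fitting simple
models to high-dimensional data. {\it Ann. Statist.}, {\bf 47}, 1408-1442.
\end{description}

\end{document}
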